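# Replacing Any Mergeable Summary by a Sample of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate query engine can answer a question about a histogram from a summary or from a sample. A summary can be tiny, but every new predicate needs a new scan. A uniform sample accepts any predicate, but needs nearly $d$ rows to compare histograms with $d$ bins. We show that every small summary can be run on a small sample, provided the question tolerates an $\ell_1$ error $\varepsilon$ in the normalized histogram.

If workers holding parts of the data can answer the question with $S$-bit messages, then two rounds of sampling answer it from $\tilde O(d^{2/3}S^{1/3}/(\sigma\varepsilon^{8/3}))$ rows, for any predicate of selectivity at least $\sigma$. No linearity or other algebraic structure is assumed, and a factor $\sqrt d$ is unavoidable at this generality. If merging is exact, then $\tilde O(S/(\sigma\varepsilon^2))$ rows suffice, and they can be drawn before the predicate is known. This bound is optimal up to logarithms. For top-$k$ histogram matching we give an explicit sample of $\tilde O(1/(\sigma\varepsilon^2))$ rows.

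## 1 Introduction

*Example: Web Log Exploration.* Dana has a log of billions of requests, each for one of a million pages. She asks *Q1:* Which networks request pages in proportions closest to those of a known crawler? After seeing the answer, she asks *Q2:* Does this change at night? She then asks *Q3:* What is the entropy of the pages requested by the top network? Each question has a sketch of a few kilobytes. Each also has a new predicate, so building its sketch means scanning the log again.

**The Cost of Reconstruction.** The FastMatch system of Macke, Zhang, Huang and Parameswaran [19] answers questions like *Q1* by sampling from a shuffled table. It learns each candidate histogram to $\ell_1$ error $\varepsilon$, which takes order $d/\varepsilon^2$ rows per candidate. Its authors set sketches aside because predicates are unpredictable.

A better estimator gains little. Given only independent rows of a candidate, estimating its $\ell_1$ distance to a target takes order $d/(\varepsilon^2\log d)$ rows [22, 14]. A scan, however, needs only $\tilde O(1/\varepsilon^2)$ bits for the same task [12]. We ask whether *a small summary always implies a small sample*, if the sample may be chosen with the help of the grouping attribute.

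**Key Research Challenges.**

*1. Summaries see more than samples.* One counter holding a signed sum of the bins can detect a bias that no small sample reveals. We can only hope to reproduce the summary of a slightly perturbed input.

*2. The perturbation must be oblivious.* A randomized summary is only guaranteed to work on inputs chosen independently of its seed.

*3. Importance depends on the data.* A general summary can use what it has seen to decide which bins to watch.

**Our Contributions.** Throughout, $\tilde O$ hides powers of $\log(Nd/\varepsilon)$, where $N$ is the number of rows.

*1. Arbitrary Summaries.* Any summary with $S$-bit messages can be replaced by two rounds of sampling that read $\tilde O(d^{2/3}S^{1/3}/(\sigma\varepsilon^{8/3}))$ rows (Theorem 1). This covers all mergeable summaries [1], including those whose state depends on the merge order.

*2. Exactly Mergeable Summaries.* If merging is exact, a precomputed sample of $\tilde O(S/(\sigma\varepsilon^2))$ rows suffices (Theorem 2). So the number of bins in the bound of [19] can be replaced by the size of any such sketch for the question, linear or not.

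*3. Histogram Matching.* An explicit sample of $\tilde O(1/(\sigma\varepsilon^2))$ rows identifies the $k$ closest histograms (Theorem 3).

*4. Lower Bounds.* Theorem 2 is optimal up to logarithms, and Theorem 1 needs a factor of at least $\sqrt d$ (Theorem 4).

The main idea is to give each row a random multiplicity that is almost always 1 but has a heavy tail. Its low moments can be matched by a multiplicity that is almost always 0. A small summary cannot tell the two apart on most rows, and a row of multiplicity 0 need not be read.

**Related Work.** The closest result we know is that of Cohen, Nelson, Sarlós, Singhal and Stemmer [7]. They show that union-composable and linear sketches can be simulated from a small "determining pool" of keys, once a random base set has been added to the input. Section 4.1 shares their idea of masking most keys with noise. Their argument uses the algebra of the sketch. Their noise for integer and real linear sketches has huge entries, which is harmless for counting nonzeros but destroys a normalized histogram. Section 6 discusses other work.

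**Outline.** Section 2 formulates the problem. Section 3 treats arbitrary summaries, and Section 4 treats precomputed samples. Section 5 proves the lower bounds.

## 2 Problem Formulation

### 2.1 Slices, Samplers and Summaries

**Slices.** Row $r$ of the table falls in bin $X(r)\in\{1,\dots,d\}$. A *slice* $P$ is the set of rows satisfying an arbitrary predicate. It has a histogram $c\in\mathbb N^d$, a normalized histogram $p=c/|P|$, and *selectivity* $|P|/N$. We fix $\sigma\in[1/N,1]$ and $\varepsilon\in(0,1]$.

**Samplers.** A sampler knows $X(r)$ for every row, as it would from an index on $X$. *Probing* a row reveals whether it belongs to $P$. The cost is the expected number of probes, and computation is free. A sample is *precomputed* if its rows are chosen before the predicate is known.

**Definition 1 (Summary).** A summary of size $S\ge1$ has a shared random seed. The input is split among any number $T$ of workers. All workers apply the same map, possibly with private coins, to the histogram of their own part. Each obtains one of at most $2^S$ messages. A decoder maps the $T$ messages to an answer.

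Nothing is assumed about the decoder. A mergeable summary in the sense of [1] is the special case in which the decoder merges the messages pairwise.

**Definition 2 (Exact Mergeability).** A summary is *exactly mergeable* if, for each seed, the following holds. Let $h(c)$ be the law of the message for histogram $c$. A randomized merge operation turns independent draws from $h(a)$ and $h(b)$ into a draw from $h(a+b)$. The answer is decoded from the merged message.

Examples include linear sketches with modular counters, HyperLogLog and MinHash. Counters that can grow without bound are handled by an overflow message.

### 2.2 Guarantees and Problem Statement

A *task* assigns to each distribution on the bins a set of acceptable answers. A summary *solves* the task if, on every nonempty input and every split, it gives an acceptable answer for the normalized input with probability at least $0.9$. We need this only for inputs of at most $C(N+d/(\sigma\varepsilon^2))$ rows, where $C$ is an absolute constant.

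**Guarantee 1 (Tolerant Correctness).** For every slice of selectivity at least $\sigma$, with probability at least $3/4$, the sampler's answer is acceptable for some $p'$ with $\|p'-p\|_1\le\varepsilon$.

For a statistic that is 1-Lipschitz in $\ell_1$, this adds $\varepsilon$ to the summary's error.

**Problem 1.** Given a summary that solves a task, satisfy Guarantee 1 with as few probes as possible.

Both of our general constructions use the next lemma. Set
$$\kappa=\varepsilon/150,\qquad \ell=\lceil\log_2(200N)\rceil,\qquad D=\lceil 8\ell^2/\kappa\rceil .$$

**Lemma 1 (Reference Inputs).** Suppose that each slice of selectivity at least $\sigma$ has a random *reference input*, independent of the seed, with two properties.

1. Its histogram $\tilde c$ satisfies $\mathbb E\|\tilde c-\alpha c\|_1\le3\kappa\alpha|P|$, for some $\alpha>0$ with $2\alpha|P|$ within the allowed input size.
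2. The sampler's answer is within total variation $0.05$ of the summary's answer on it.

Then Guarantee 1 holds.

*Proof.* By Markov's inequality, $\|\tilde c-\alpha c\|_1\le\varepsilon\alpha|P|/2$ with probability at least $0.96$. In that case $\tilde c$ is nonempty, has allowed size, and normalizes to within $\varepsilon$ of $p$. The success probability is at least $0.96\cdot0.9-0.05>3/4$. ∎

## 3 The TwoRound Algorithm

### 3.1 Sparse Weights with Matching Moments

Distributions with matching moments are a standard source of sampling lower bounds [20, 22]. We use them to build a sampler, and we need one law that has a sparse match at every scale.

**Lemma 2 (Weights).** For $0\le L\le\ell$ there are laws $\xi_1,\xi_2,\xi_4,\dots,\xi_{2^L}$ on $\mathbb N$ such that:

1. $\xi_1$ is supported on the positive integers and has mean at most $1+\kappa$;
2. $\xi_t$ puts mass at most $2/t$ away from $0$;
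3. $\xi_t-\xi_1$ is supported on $[0,D\ell^2t]$ and annihilates all polynomials of degree at most $\ell$;
4. all the laws are supported on $[0,D\ell^22^L]$, and $\xi_1$ is the point mass at $1$ if $L=0$.

*Proof.* For $t=2,4,\dots,2^L$ and $i=1,\dots,\ell$, let $\xi_1$ put mass $8/(D^2ti^2)$ at $Dti^2$, adding masses when locations coincide. Put the remaining mass at $1$. The mean is at most $1+8\ell L/D\le1+\kappa$.

Let $\Lambda_1,\dots,\Lambda_\ell$ be the Lagrange basis polynomials for the nodes $1,4,\dots,\ell^2$. Then
$$\Lambda_i(u)=\Lambda_i(0)\prod_{j\ne i}\Big(1-\frac u{j^2}\Big),\qquad |\Lambda_i(0)|=\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le2 .$$
Hence $|\Lambda_i'|\le2\sum_jj^{-2}\le4$ on $[0,1]$.

Fix $t\ge2$. First *round* $\xi_1$: for each atom $a<t$, move a fraction $a/t$ of its mass to $t$ and the rest to $0$. A polynomial of degree at most $\ell$ that vanishes at $0$ has the form $vG(v/(Dt))$ with $\deg G<\ell$. Rounding changes its mean by $\sum_i\theta_iG(i^2)$, where
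$$\theta_i=\sum_{a<t}a\,\xi_1(a)\Big[\Lambda_i\Big(\frac1D\Big)-\Lambda_i\Big(\frac a{Dt}\Big)\Big],\qquad|\theta_i|\le\frac8D .$$
Cancel this change by moving the signed mass $\theta_i/(Dti^2)$ from $Dti^2$ to $0$, for each $i$. The atoms at $Dti^2$ are large enough to stay nonnegative.

The result, $\xi_t$, has properties 3 and 4. Its mean is at most 2 and its nonzero atoms lie at values at least $t$. They therefore have total mass at most $2/t\le1$. This proves property 2 and shows that the mass at $0$ is nonnegative. ∎

### 3.2 Algorithm Outline

Assume $S\le d$, since otherwise a uniform sample already meets the bound below. Let $n=2d/\kappa^2$. Repeating every row equally often changes neither normalized histograms nor selectivities, so we may assume $N\ge n/\sigma$. Define
$$\alpha=\frac n{\sigma N}\le1,\qquad\beta=\frac{\kappa n}N,\qquad R=\Big\lceil\Big(\frac{\varepsilon n}S\Big)^{1/3}\Big\rceil,\qquad T=3\ell R^2 .$$
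Apply Lemma 2 with the largest $L$ such that $\alpha D\ell^22^L\le R$, or with $L=0$ if there is none. Since $R\le n$, we have $2^L\le N$ and so $L\le\ell$. Every weight multiplied by $\alpha$ is at most $R$.

**Inputs from Weights.** Given weights $w_r$, put $\lambda_r=\alpha w_r$ for $r\in P$ and $\lambda_r=0$ otherwise. Independently for each of the $T$ workers and each row $r$ of the table, give the worker

- one copy of $r$ with probability $\lambda_r/T$, and
- a further $\mathrm{Poisson}(\beta/T)$ *noise* copies of $r$.

Building this input only requires probing the rows with $w_r\ne0$.

**Scores.** Fix the seed. For a vector $y$ of row multiplicities, let $\mu_y$ be the law of the message of a worker who holds $y$ together with fresh noise copies. Let $H^2(\mu,\mu')=\sum_m(\sqrt{\mu(m)}-\sqrt{\mu'(m)})^2$. The *score* of row $r$ is
$$b_r(y)=\tfrac12H^2(\mu_y,\mu_{y+e_r})\in[0,1].$$
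Computing it needs no probes.

**Algorithm 1: TwoRound**

1. *Round 1.* Draw $\ell R$ independent pilot sets. Each contains each row independently with probability $\alpha\,\mathbb E[\xi_1]/T$. Probe these rows and discard those outside $P$.
2. Let $\hat b_r$ be the average of $b_r$ over the pilot sets, and put $a_r=\hat b_r+1/R$.
3. Let $t_r$ be the largest power of two $t\ge2$ with $\alpha D\ell^2t\le1/(1000a_r)$. Put $t_r=1$ if there is none.
4. *Round 2.* Draw $w_r\sim\xi_{t_r}$ independently, and probe the rows with $w_r\neq0$.
5. Build the input from these weights, run the summary, and return its answer.

Note that $t_r\le2^L$, because $a_r\ge1/R$.

### 3.3 Round 1: Finding the Rows That Matter

The scores have a small sum, whatever else the worker holds. The proof is a standard information direct-sum argument, in the style of [3].

**Lemma 3 (Total Score).** For every $y$, we have $\sum_rb_r(y)\le ST/\beta$.

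*Proof.* Let $\gamma=\beta/T$. Let $\eta$ be the vector of noise counts and $M$ the message. The Poisson identity $\mathbb E[\eta_rg(\eta)]=\gamma\,\mathbb E[g(\eta+e_r)]$ gives
$$\mathbb E[\eta_r\mid M=m]=\gamma\,\mu_{y+e_r}(m)/\mu_y(m).$$
Any law on $\mathbb N$ with mean $\gamma v$ has KL divergence at least $\gamma(v\ln v-v+1)$ from $\mathrm{Poisson}(\gamma)$. Averaging over $m$ gives
$$I(M;\eta_r)\ge\gamma\,\mathrm{KL}(\mu_{y+e_r}\|\mu_y)\ge2\gamma\,b_r(y).$$
The $\eta_r$ are independent, so $\sum_rI(M;\eta_r)\le I(M;\eta)\le S\ln2$. ∎

Round 1 estimates scores averaged over the weights. We also need scores to stay small when the weights are fixed. The next lemma follows the entropy proof of the tail bound for read-$k$ families [9].

**Lemma 4 (Stability).** Let the $\lambda_r\in[0,R]$ be independent. Given $\lambda$, let the $Y_r\sim\mathrm{Bernoulli}(\lambda_r/T)$ be independent. For any function $b$ with values in $[0,1]$,
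$$\Pr\Big(\mathbb E[b(Y)\mid\lambda]>2\,\mathbb E\,b(Y)+\ell R/T\Big)<e^{-\ell}.$$

*Proof.* Suppose this event $\mathcal E$ has probability at least $e^{-\ell}$. Conditioning on $\mathcal E$ then changes the law of $\lambda$ by at most $\ell$ in KL divergence.

Generate $Y$ by selecting a set $U$ of rows independently at rate $R/T$, and drawing $Y_r\sim\mathrm{Bernoulli}(\lambda_r/R)$ for $r\in U$. In the chain rule for the divergence of $\lambda$, each row contributes a nonnegative term. By convexity, the divergence of $\lambda_U$ is at most the sum of the terms for $r\in U$. So conditioning on $\mathcal E$ changes the law of $(U,\lambda_U)$, and hence of $Y$, by at most $\ell R/T$.

The variational formula for KL divergence now gives
$$\mathbb E[b(Y)\mid\mathcal E]\le\ell R/T+\ln\mathbb E\,e^{b(Y)}\le\ell R/T+(e-1)\,\mathbb E\,b(Y).$$
This contradicts the definition of $\mathcal E$. ∎

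Let $\bar b_r$ be the expectation of $b_r$ on one pilot set. Call Round 1 *successful* if $\bar b_r\le2\hat b_r+8/R$ for all $r$. This can fail for $r$ only if $\bar b_r>8/R$ and $\hat b_r<\bar b_r/2$. By the multiplicative Chernoff bound, Round 1 is successful with probability at least $1-Ne^{-\ell}$.

### 3.4 Round 2: Sparsifying the Weights

**Lemma 5 (One Row).** Fix the seed and a successful Round 1. Let the weights of the rows other than $r$ be independent, each drawn from some $\xi_t$. Changing the law of $w_r$ from $\xi_1$ to $\xi_{t_r}$ changes the joint law of the $T$ messages by at most $4\cdot2^{-\ell}$ in total variation.

*Proof.* We may assume $r\in P$ and $t_r\ge2$. Let $Y$ be the non-noise part of one worker's input, with row $r$ omitted.

All the laws $\xi_t$ have the same mean. So, unconditionally, $Y$ is distributed as a pilot set with row $r$ omitted, and $\mathbb E\,b_r(Y)\le\bar b_r+R/T$. By Lemma 4, except with probability $e^{-\ell}$ over the other weights,
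$$\mathbb E[b_r(Y)\mid\lambda]\le2\bar b_r+(\ell+2)R/T\le17a_r .$$
Fix other weights for which this holds. Let $\pi$ and $\pi'$ be the averages of $\mu_Y$ and $\mu_{Y+e_r}$ over $Y$. By joint convexity, $H^2(\pi,\pi')\le34a_r$.

When $\lambda_r=z$, the $T$ messages have law
$$F(z)=\big(\pi+\tfrac zT(\pi'-\pi)\big)^{\otimes T}.$$
We bound this polynomial at complex $z$. The noise makes $\pi'$ absolutely continuous with respect to $\pi$, so $u=\pi'/\pi-1$ has $\pi$-mean zero. We use two elementary inequalities, valid for complex $\zeta$ and real $u\ge-1$:
$$|1+\zeta|\le1+\mathrm{Re}\,\zeta+\min\big(|\zeta|^2/2,\,2|\zeta|\big),\qquad\min(u^2,|u|)\le6\big(\sqrt{1+u}-1\big)^2 .$$
For $|z|\le T$ they give
$$\big\|\pi+\tfrac zT(\pi'-\pi)\big\|_1\le1+\frac{12|z|}T\,H^2(\pi,\pi').$$
Therefore $\|F(z)\|_1\le\exp(408|z|a_r)\le e$ on the disc of radius $\rho=1/(500a_r)\le T$.

By Cauchy's estimate, the $j$th Taylor coefficient of $F$ has norm at most $e\rho^{-j}$. So on $[0,\rho/2]$, $F$ is within $e2^{-\ell}$ in $\ell_1$ of its Taylor polynomial of degree $\ell$.

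By the choice of $t_r$, the two laws of $\lambda_r=\alpha w_r$ differ only on $[0,\rho/2]$. They agree on polynomials of degree at most $\ell$. The two mixtures of $F$ are therefore within $e2^{-\ell}$ in total variation. Adding the exceptional probability $e^{-\ell}$ proves the lemma. ∎

### 3.5 Overall Proof of Correctness

**Theorem 1.** If a summary of size $S\le d$ solves a task, then TwoRound satisfies Guarantee 1 with
$$O\!\left(\frac{d^{2/3}S^{1/3}}{\sigma\,\varepsilon^{8/3}}\,\log^5\frac{2Nd}\varepsilon\right)$$
probes in expectation.

*Proof.* **Step 1: the reference input.** Build the input from weights that are all drawn from $\xi_1$. Its law does not depend on the seed.

Given the weights, each bin count has variance at most its mean. The expected total count is at most $2\alpha|P|$, and $\alpha|P|\ge n$. Hence
$$\mathbb E\|\tilde c-\alpha c\|_1\le\sqrt{2d\alpha|P|}+\kappa\alpha|P|+\beta N\le3\kappa\alpha|P| .$$
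The three terms come from sampling, from the weights and from the noise. Also $2\alpha|P|\le2n/\sigma$ is an allowed input size.

**Step 2: closeness.** Condition on the seed and on a successful Round 1. The levels $t_r$ are then fixed, and the weights are independent. Replace their laws one row at a time, using Lemma 5. Including the failure of Round 1, the total variation error is at most $4N2^{-\ell}+Ne^{-\ell}<0.05$. Lemma 1 gives Guarantee 1.

**Step 3: cost.** Round 1 makes at most $\ell R\cdot2\alpha N/T=O(n/(\sigma R))$ probes in expectation.

In Round 2, row $r$ is probed with probability at most $2/t_r$. By the maximality of $t_r$, this is at most $4000\,\alpha D\ell^2a_r$. Lemma 3 gives $\sum_ra_r\le ST/\beta+N/R$. So the expected cost is
$$O\!\left(D\ell^2\Big(\frac{ST}{\sigma\kappa}+\frac n{\sigma R}\Big)\right)=O\!\left(\ell^5\Big(\frac{SR^2}{\sigma\varepsilon^2}+\frac n{\sigma\varepsilon R}\Big)\right).$$
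Substituting $R$ and $n$ gives the bound. ∎

## 4 Precomputed Samples

### 4.1 Exactly Mergeable Summaries

With exact merging, noise that hides a bin hides it in every slice. This removes both the pilot round and the dependence on $d$.

Extend $h$ linearly to finite signed measures on $\mathbb N^d$, and write products of measures for convolution. The merge operation is a Markov kernel, so
$$\|h(\mu\nu)\|_1\le\|h(\mu)\|_1\,\|h(\nu)\|_1,\qquad\|h(\mu)\|_1\le\|\mu\|_1.\tag{1}$$
For a bin $x$, let $z$ be the point mass at $e_x$. Then $A_{x,R}=1/(1+R(1-z))$ is the law of a geometric number of rows in bin $x$, with mean $R$. For a given seed, say that a law $\nu$ *hides $x$ at scale $R$* if
$$\|h((1-A_{x,R})\nu)\|_1\le1/16 .$$

**Lemma 6 (Noise Hides Every Bin Usually).** For $R>0$ and an integer $m\ge1$, there is a law $\nu$ on histograms with the following properties. It does not depend on the seed, and its mean size is at most $(m-1)R$. For every $x$, it fails to hide $x$ at scale $R$ with probability at most $2048S/m$ over the seed.

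*Proof.* Let $\phi$ be a distribution on the bins. A *burst* picks $x\sim\phi$ and a fair bit $B$. It is drawn from $A_{x,R}$ if $B=1$, and is empty otherwise. Let $\nu_\phi$ be the law of a sum of $m-1$ independent bursts.

Fix a seed, and let $M$ be the message for a sum of $m$ bursts. By independence and symmetry,
$$I(M;B_1\mid x_1)\le I(M;x_1,B_1)\le S/m .$$
Let $J_x(\phi)$ be $I(M;B_1\mid x_1=x)$, averaged over seeds. It is the average Jensen–Shannon divergence between $h(\nu_\phi)$ and $h(A_{x,R}\nu_\phi)$. So it is defined for every $x$ and is continuous in $\phi$. We have shown that $\sum_x\phi_xJ_x(\phi)\le S/m$.

Thus every $\phi$ lies in the closed set $C_x=\{J_x\le S/m\}$ for some $x$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma [17] states that closed subsets of the simplex with this covering property have a common point. Take $\nu=\nu_\phi$ at such a point.

By Pinsker's inequality, the Jensen–Shannon divergence is at least one eighth of the squared $\ell_1$ distance. It therefore exceeds $1/2048$ whenever $x$ is not hidden. Markov's inequality finishes the proof. ∎

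**Lemma 7 (Hidden Bins Can Be Sparsified).** Suppose $\nu$ hides $x$ at scale $R=D\ell t$. Let $g=\sum_v(\xi_t-\xi_1)(v)\,z^v$. Then $\|h(g\nu^\ell)\|_1\le2\cdot2^{-\ell}$.

*Proof.* By Lemma 2, $g$ has degree at most $\ell R$ and is divisible by $(z-1)^\ell$. The quotient of $z^v$ by $(z-1)^j$ has nonnegative coefficients summing to $\binom vj$. Hence
$$\|g/(z-1)^j\|_1\le2(\ell R)^j/j!\qquad(j\le\ell).$$
Write $A=A_{x,R}$. Since $1/(1-A)=1+1/(R(1-z))$, we have $g=(1-A)^\ell W$ for the polynomial
$$W=\sum_{j=0}^\ell\binom\ell j\frac g{R^j(1-z)^j},\qquad\|W\|_1\le2\sum_j\binom\ell j\frac{\ell^j}{j!}\le2(2e)^\ell .$$
Now $g\nu^\ell=W\cdot((1-A)\nu)^\ell$. By (1), its image under $h$ has norm at most $2(2e/16)^\ell\le2\cdot2^{-\ell}$. ∎

**Theorem 2.** If an exactly mergeable summary of size $S$ solves a task, then a precomputed sample of expected size
$$O\!\left(\frac{S\log^6(2N)}{\sigma\varepsilon^2}\right)$$
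satisfies Guarantee 1. The sampling rate of each bin depends on the summary, its seed, $N$, $\sigma$ and $\varepsilon$, but not on the contents of the table.

*Proof.* **Step 1: the noise.** Apply Lemma 2 with $L=\ell$, and put $K=\kappa\sigma N/(\ell^3D)$. For $t=2,4,\dots,2^\ell$, let $\nu_t$ be given by Lemma 6 with $R=D\ell t$ and $m=\lceil K/t\rceil$. Let the noise $\eta$ have law $\prod_t\nu_t^\ell$. Its mean size is at most $\ell^2\cdot KD\ell=\kappa\sigma N$.

**Step 2: the sample.** Draw the seed. Let $t_x$ be the largest $t$ for which $\nu_t$ hides $x$ at scale $D\ell t$, or $1$ if there is none. Give each row $r$ an independent weight from $\xi_{t_{X(r)}}$, and store the row if its weight is nonzero.

To answer a query, form the weighted histogram of the stored rows that satisfy the predicate. Add $\eta$ and run the summary.

**Step 3: correctness.** The reference input gives each row of $P$ a weight from $\xi_1$ and adds $\eta$. It is independent of the seed, and $\mathbb E\|\tilde c-c\|_1\le2\kappa|P|$.

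Replace the weight laws one row at a time. The law of $\eta$ contains the factor $\nu_{t_x}^\ell$ whenever $t_x\ge2$. So by Lemma 7 and (1), each replacement costs at most $2^{-\ell}$ in total variation. Lemma 1 applies with $\alpha=1$.

**Step 4: size.** If $t_x=t<2^\ell$, then $\nu_{2t}$ fails to hide $x$. This has probability at most $4096\,St/K$. Hence
$$\mathbb E[1/t_x]\le2^{-\ell}+4096\,S\ell/K .$$
Each row is stored with probability at most $2\,\mathbb E[1/t_x]=O(S\ell^6/(\varepsilon^2\sigma N))$. ∎

### 4.2 An Explicit Sample for Histogram Matching

Applying Theorem 2 to the $\ell_1$ sketch of [12] already removes the factor $d$ from matching, at a cost of $\varepsilon^{-4}$. A direct construction achieves $\varepsilon^{-2}$. It combines precision sampling [2] with the randomized telescoping estimator of Rhee and Glynn [21].

We use the separation guarantee of [19]: any omitted candidate of selectivity at least $\sigma$ is less than $\varepsilon$ closer to the target, in $\ell_1$, than the farthest candidate returned.

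**Theorem 3.** There is an explicit precomputed sample of expected size $O(\log^3(2N)\log(2M/\delta)/(\sigma\varepsilon^2))$ with the following property. For any $M$ candidate slices, any target $q$ and any $k$, it identifies $k$ candidates satisfying the separation guarantee with probability at least $1-\delta$.

*Proof.* Let $L\ge0$ be the largest integer with $(L+1)^22^L\le\varepsilon^2\sigma N/4000$. If there is none, store the whole table.

Independently, give each bin a level $J_x\in\{0,\dots,L\}$ with $\Pr(J_x\ge j)=2^{-j}$. Give each row a uniform $U_r\in[0,1]$. Store row $r$ if $U_r\le2^{J_{X(r)}-L}$. The expected number of stored rows is at most $N2^{-L}(L+1)=O((L+2)^3/(\sigma\varepsilon^2))$.

For a slice $P$, put
$$Y_{x,j}=2^{L-j}\,\#\{r\in P:X(r)=x,\ U_r\le2^{j-L}\}.$$
This can be computed from the sample when $j\le J_x$, and $Y_{x,L}=c_x$. For 1-Lipschitz functions $f_x$, consider
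$$\hat F=\sum_x\Big[f_x(Y_{x,0})+\sum_{j=1}^{J_x}2^j\big(f_x(Y_{x,j})-f_x(Y_{x,j-1})\big)\Big].$$
By telescoping, $\mathbb E\hat F=\sum_xf_x(c_x)$.

We have $\operatorname{Var}Y_{x,0}\le2^Lc_x$ and $\mathbb E(Y_{x,j}-Y_{x,j-1})^2=2^{L-j}c_x$. So each of the $L+1$ possible terms for bin $x$ has variance at most $2^Lc_x$. The bins are independent, so $\operatorname{Var}\hat F\le(L+1)^22^L|P|$.

By Chebyshev's inequality, the error is at most $(\varepsilon/20)\max(|P|,\sigma N)$ with probability at least $0.9$. Medians over $O(\log(2M/\delta))$ independent copies make this hold for all candidates.

First take $f_x(v)=v$ to obtain an estimate $a$ of $|P|$, and discard candidates with $a<0.9\sigma N$. This keeps every candidate of selectivity at least $\sigma$. Every kept candidate has $|P|\ge0.85\sigma N$, so its errors are at most $\varepsilon|P|/17$.

On fresh copies, take $f_x(v)=|v-aq_x|$. Then $|\hat F-|P|\cdot\|p-q\|_1|\le2\varepsilon|P|/17$, and $\hat F/a$ is within $\varepsilon/4$ of $\|p-q\|_1$. Return the $k$ candidates with the smallest estimates, padding arbitrarily if fewer remain. ∎

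The $k$ winners can then be reconstructed as in [19], from $\tilde O(d/\varepsilon^2)$ of their own rows each. With $M$ equally frequent candidates and constant $\delta$, the worst-case number of rows read falls from order $Md/\varepsilon^2$ to $\tilde O((M+kd)/\varepsilon^2)$.

## 5 Lower Bounds

**Theorem 4.** The following bounds hold for samplers with any number of rounds.

**(a)** Let $d$ be even, $\sigma\le1/4$ and $\varepsilon\le1/60$. On a table with $N=\Theta(d/(\sigma\varepsilon^2))$ rows, some task has an exactly mergeable summary of size $O(d\log N)$, but Guarantee 1 requires $\Omega(d/(\sigma\varepsilon^2))$ probes.

**(b)** Let $\sigma=1/20$ and $\varepsilon=1/100$. On a table with $N=d$ rows, some task has a summary of size $O(\log^2d)$, but Guarantee 1 requires $\Omega(\sqrt d)$ probes.

*Proof of (a).* The task is to output the normalized histogram, and the summary is the vector of counts. Use $d$ equal bins and $N\ge C'd/(\sigma\varepsilon^2)$ rows, for a large constant $C'$.

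Pair up the bins and give each pair a uniform sign $s_i$. Put the rows of its two bins in $P$ independently, with probabilities $2\sigma(1\pm\gamma s_i)$, where $\gamma=30\varepsilon$. With probability at least $0.99$, the slice has selectivity at least $\sigma$ and $p$ is within $\varepsilon$ of the vector $((1\pm\gamma s_i)/d)$.

Stop the sampler at 100 times its expected cost. With probability at least $0.7$, its output is within $2\varepsilon$ of that vector. Guess each sign by comparing the two coordinates of its pair. Each wrong guess contributes at least $2\gamma/d$ to the distance, so on this event nine tenths of the guesses are right.

The expected fraction of correct guesses is thus at least $0.63$. By Fano's inequality, the probes carry $\Omega(d)$ information about the signs. Each probe carries at most
$$\mathrm{KL}\big(\mathrm{Bernoulli}(2\sigma(1\pm\gamma))\,\|\,\mathrm{Bernoulli}(2\sigma)\big)\le4\sigma\gamma^2 .$$
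The bound follows. ∎

For $d=2$, the distance to a point mass determines the histogram. So estimating a single distance already takes $\Omega(1/(\sigma\varepsilon^2))$ probes.

*Proof of (b).* Use one row per bin. Let $m=\lfloor\sqrt d\rfloor$, $s=\lfloor m/400\rfloor$ and $L=\lceil4\ln d\rceil$. Choose $2^s$ random sets $P_a$, each containing each bin independently with probability $1/10$. For large $d$, the following hold with high probability.

1. $|P_a|\ge d/20$, and $|P_a\cap P_b|\le|P_a|/5$ whenever $a\ne b$.
2. For any $L$ of the sets, fewer than $m/80$ bins lie in at least half of them.

Property 1 follows from Chernoff's bound. Property 2 fails for a given $L$-tuple with probability at most $(d\,(2/\sqrt{10})^L)^{m/80}\le e^{-Lm/400}$, and there are at most $2^{sL}$ tuples.

Give each set a one-bit label. The task is to output the label of $a$ whenever the distribution is within $0.01$ of uniform on $P_a$. Any answer is acceptable otherwise.

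**The probes.** There are at most $(2d)^{2^{j+1}}$ decision trees of depth $j$. Each agrees with random labels on $60\%$ of the sets with probability at most $\exp(-0.02\cdot2^s)$. So for some labeling, no tree of depth $\lfloor s/2\rfloor$ does. Truncating a sampler and fixing its coins shows that it needs $\Omega(s)$ expected probes.

**The summary.** Each worker sends its input size, one uniformly random row, and a list. To form the list, it normalizes its histogram and caps every entry at $20/m$, obtaining $v$. It lists the label and an $O(\log d)$-bit random fingerprint of each $b$ with $v(P_b)\ge3/4$.

The list has fewer than $L$ entries. Otherwise, the bins lying in at least half of $L$ listed sets would have $v$-mass at least $1/4$. There would be at least $m/80$ such bins, contradicting property 2.

Suppose the input is within $0.01$ of uniform on $P_a$. Apart from an exceptional mass of at most $0.01$, it lies on $P_a$ with at most $20/d$ per bin. Every other set $P_b$ has mass at most $0.21$. Call a worker *large* if it holds more than a $1/m$ share of the input.

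*Case 1: large workers hold at least half the mass.* Capping does not reduce a large worker's entries below their non-exceptional part, since $20m/d\le20/m$. So a large worker omits $a$ only if a quarter of its mass is exceptional. Thus $a$ is listed by large workers of total mass at least $0.46$. Any other $b$ is listed by workers of total mass at most $0.28$. The large workers list at most $mL$ sets, whose fingerprints are distinct with probability at least $0.99$. The decoder returns the label of the heaviest fingerprint.

*Case 2: the other workers hold more than half the mass.* The decoder weights their sampled rows by their shares, and so estimates their total mass on each set. The squared shares sum to at most $1/m$. By Hoeffding's inequality, all $2^s$ estimates are accurate to $0.1$, except with probability $2^{s+1}e^{-0.02m}$. The true value is at least $0.49$ for $a$ and at most $0.21$ for the others. The decoder returns the label of the set with the largest estimate. ∎

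## 6 Related Work

**Samples for Ad Hoc Predicates.** Distinct sampling [10], two-level sampling [5] and measure-biased sampling [8] each design a sample for a particular aggregate. Cohen, Geri and Pagh [6] study when one sampling sketch can stand in for another. Theorem 2 produces a sample from any exactly mergeable sketch. Oracle access to bin probabilities is also known to remove the dependence on $d$ from distance estimation [4]. Theorem 3 achieves this with rows fixed before the predicate is known.

**Canonical Forms for Small-Space Algorithms.** Turnstile streaming algorithms can be converted to linear sketches under various conditions [18, 11, 13], though not in every regime [16]. Those results use deletions or modular updates, and their output is a sketch. Ours use only insertions, and their output is a sample. Kallaugher, Kapralov and Price [15] show that non-adaptive sampling matches sketching for a specific family of subgraph counting problems.

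**Lower Bounds for Summaries.** Our theorems also transfer lower bounds. Suppose that Guarantee 1 for a task requires $Q$ probes at constant $\sigma$ and $\varepsilon$. Then every summary for the task needs $\tilde\Omega(Q^3/d^2)$ bits, and every exactly mergeable one needs $\tilde\Omega(Q)$ bits. In particular, a linear lower bound on probes gives a nearly linear lower bound for all mergeable summaries.

## 7 Conclusion and Future Work

For questions that tolerate a small $\ell_1$ error, a small summary implies a sublinear sample that works for any predicate. With exact merging, the sample can be precomputed and has optimal size.

Three questions remain open.

- For arbitrary summaries, the exponent of $d$ lies between $1/2$ and $2/3$. The lower bound does not apply to summaries that merge pairwise, which might allow a smaller exponent.
- Theorems 1 and 2 bound probes only. We do not know how to compute their sampling rates efficiently in general.
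- We have not proved an analogue for one-pass streaming algorithms that cannot be merged.
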